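# Improving on the Horvitz–Thompson Estimator for Every Population, with a First-Order Gain

Claude

*Autonomous unpublished manuscript*

**Summary.** Zong, Zhu and Zou improved the Horvitz–Thompson (HT) estimator by raising the smallest inclusion probabilities to a threshold. Their mean squared error (MSE) comparison is exact under Poisson sampling and has a remainder under other designs. We show that, under Poisson sampling, such a modification can gain only a lower-order term on regular populations. We then threshold the denominator of a ratio estimator instead. For every design and every population, the result is at least as accurate as the estimator it starts from, whether that is the HT estimator or its thresholded version. For nondegenerate designs of random size, the gain has the same order as the MSE. With auxiliary variables, we construct estimators that are never worse than the HT estimator and attain the optimal regression variance to first order. Under Poisson sampling with expected size $n$ and $d$ auxiliary variables of balanced leverage, this is possible if and only if $d=o(\sqrt n)$. For small inclusion probabilities we find the exact asymptotic limit over all estimators.

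KEY WORDS: Finite-sample dominance; Horvitz–Thompson estimator; Poisson sampling; Ratio estimator; Regression estimator; Shrinkage.

## 1 Introduction

The estimator of Horvitz and Thompson (1952) is the standard unbiased estimator of a finite population total. Zong, Zhu and Zou (2019) proposed an improved HT (IHT) estimator, which replaces the smallest inclusion probabilities by a threshold. Their main result (Theorem 3 of the arXiv version) has two parts. Under Poisson sampling, the IHT estimator has no larger MSE than the HT estimator for any population. Under more general designs, the same holds for the mean up to $o(n^{-1})$, provided the outcomes are bounded and the inclusion probabilities are regular.

This paper asks how much can be gained while keeping an exact guarantee for every population. There are three answers.

1. For any design and any linear estimator, including the HT and IHT estimators, a truncated ratio adjustment lowers the MSE by at least $\rho t_y^2$, where $t_y$ is the total and $\rho\ge0$ is known. There is no remainder and no regularity condition. For nondegenerate designs, $\rho$ is at least of order $n^{-1}$.
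2. Under moment conditions on a nondegenerate design, a shrunken regression estimator is never worse than the HT estimator and recovers all but a vanishing fraction of the optimal regression gain.
3. Under Poisson sampling with balanced leverages, the smallest fraction of that gain which must be given up is of order $\min(1,d^2/n)$. We also find the sharp constant. The lower bound covers biased and nonlinear estimators.

Earlier comparisons fall into two groups. The first consists of exact comparisons. Godambe and Joshi (1965) proved that the HT estimator is admissible among unbiased estimators. It has long been known that multiplying it by a constant can lower its MSE when the sample size is random; see Karwa and Airoldi (2023) for a recent treatment. A constant multiplier reduces a variance $V$ by a fraction of at most $V/(V+t_y^2)$, which is typically $O(n^{-1})$. Aronow and Lopatto (2026) and Delarue and Lobel (2026) study worst-case risk, which is a different criterion from a comparison at every population.

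The second group obtains first-order gains, but only asymptotically. It includes the optimal regression estimator (Montanari, 1987; Rao, 1994), adaptive normalization (Khan and Ugander, 2023) and optimal control variates (Zhao, 2026). Zong, Tso and Zou extend probability thresholding to model-assisted estimators. Mani et al. (2025) show that an estimated adjustment can be harmful in finite samples. Growth conditions on the number of covariates for particular adjusted estimators appear in Lei and Ding (2021).

Our regression estimators start from the optimal regression estimator and use classical constant shrinkage. In the Poisson case they also use the diagonal deletion of Zhao et al. (2024). We have not found in earlier work the exact guarantee combined with a first-order gain, or the matching lower bound.

Section 2 recalls the IHT estimator and bounds its gain. Section 3 introduces the truncated estimator, and Section 4 treats auxiliary variables. Section 5 gives examples and Section 6 concludes. All proofs are in the Appendix.

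## 2 The HT and IHT estimators and their drawback

Let $U=\{1,\dots,N\}$, let $y\in\mathbb R^N$ be arbitrary, and let $t_y=\sum_Uy_k$. A sample $s$ is drawn without replacement, with indicators $I_k$ and inclusion probabilities $\pi_k>0$. Put $q_k=1-\pi_k$, $\zeta_k=I_k-\pi_k$ and $\Delta=E\zeta\zeta^\top$. The expected sample size is $n=\sum_U\pi_k$. Poisson sampling means that the $I_k$ are independent with $0<\pi_k<1$.

An *estimator* is any measurable function of $s$ and $(y_k)_{k\in s}$. It is *linear* if it has the form $T_y=\sum_{k\in s}w_k(s)y_k$. The HT and IHT estimators are
$$\hat t_{\rm HT}=\sum_{k\in s}\frac{y_k}{\pi_k},\qquad \hat t_{\rm IHT}=\sum_{k\in s}\frac{y_k}{\pi_k^*},\qquad \pi_k^*=\max(\pi_k,\pi_{(K)}).$$
Here $\pi_{(K)}$ is the $K$th smallest inclusion probability, and $K$ satisfies $\pi_{(K)}\le (K+1)^{-1}$. Write $V(y)$ for the variance of $\hat t_{\rm HT}$. In this notation, Zong, Zhu and Zou proved
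$$\mathrm{MSE}(N^{-1}\hat t_{\rm IHT})\le N^{-2}V(y)+o(n^{-1})\tag{1}$$
under their regularity conditions. Under Poisson sampling they proved $\mathrm{MSE}(\hat t_{\rm IHT})\le V(y)$.

They left the best choice of $K$ open. The following bound applies to every choice, and to every other fixed modification of the probabilities.

**Proposition 1.** *Under Poisson sampling, let $T_y=\sum_{k\in s}w_ky_k$ with weights that do not depend on $s$. If $\mathrm{MSE}(T_y)\le V(y)$ for all $y$, then*
$$V(y)-\mathrm{MSE}(T_y)\le 4\max_k\,(y_k/\pi_k)^2\quad\text{for all }y.$$

**Proof.** See Appendix A.1.

Such a modification can help greatly when a few ratios $y_k/\pi_k$ are extreme. When the ratios have comparable size and the $\pi_k$ are bounded away from one, it removes only a fraction $O(n^{-1})$ of the variance. A larger gain requires weights that depend on the sample.

## 3 Truncated ratio estimator

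We write $u_+=\max(u,0)$.

**Definition 1.** For a linear estimator $T$, let
$$\rho(T)=\min\{E(T_x-1)_+^2:\ x\in\mathbb R^N,\ t_x=1\},\tag{2}$$
and let $x$ be a minimizer. The truncated ratio estimator based on $T$ is
$$T_y^*=\frac{T_y}{\max(1,T_x)}.$$

**Remark on the choice of $x$.** Problem (2) is convex, and its minimum is attained (Appendix A.2). It involves only the design and the weights, so one vector $x$ serves all study variables. The estimator $T^*$ is the ratio estimator with auxiliary variable $x$ when $t_x$ is overestimated. Otherwise it equals $T$.

### 3.1 Exact comparison

**Theorem 1.** *For every design, every linear estimator $T$ and every $y\in\mathbb R^N$,*
$$\mathrm{MSE}(T_y^*)=\mathrm{MSE}(T_y)-\rho(T)\,t_y^2-E\Big[\Big(1-\frac1{\max(1,T_x)^2}\Big)(T_y-t_yT_x)^2\Big].\tag{3}$$
*In particular, $\mathrm{MSE}(T_y^*)\le\mathrm{MSE}(T_y)-\rho(T)t_y^2$. Moreover:*

*(i) $\rho(\hat t_{\rm HT})>0$ unless $V(x)=0$ for some $x$ with $t_x\neq0$. In that exceptional case, no estimator has MSE at most $V(y)-\rho t_y^2$ for all $y$ with any $\rho>0$.*

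*(ii) Under Poisson sampling, $\rho(\hat t_{\rm IHT})>0$.*

**Proof.** See Appendix A.2.

Under Poisson sampling we therefore have
$$\mathrm{MSE}(\hat t^{\,*}_{\rm IHT})<\mathrm{MSE}(\hat t_{\rm IHT})\le V(y)\quad\text{whenever }t_y\ne0.$$
Under any design, $\hat t^{\,*}_{\rm HT}$ satisfies (1) with no remainder and no assumptions. Designs of fixed size belong to the exceptional case in (i), as $x=\pi$ shows.

### 3.2 The size of the gain

When $\Delta$ is invertible, put
$$x^\circ_k=\pi_k(\Delta^{-1}\pi)_k,\qquad \sigma^2=\pi^\top\Delta^{-1}\pi=V(x^\circ).$$
The covariance of the HT estimators for $y$ and $x^\circ$ is $t_y$. Hence $t_y^2\le\sigma^2V(y)$, with equality at $y=x^\circ$. It follows that no estimator can improve on $V(y)$ by $\rho t_y^2$ for all $y$ with $\rho>\sigma^{-2}$. Under Poisson sampling, $x_k^\circ=\pi_k/q_k$ and $\sigma^2=\sum_U\pi_k/q_k$.

For general designs we use the conditions below. Here $\lambda>0$ is fixed, and $m_j$ is the maximum of $|E\zeta_{k_1}\cdots\zeta_{k_j}|$ over distinct $k_1,\dots,k_j$.

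**Condition C.1.** $\min_k\pi_k\ge\lambda$ and $m_2=O(N^{-1})$.

**Condition C.2.** The smallest eigenvalue of $\Delta$ is at least $\lambda$.

**Condition C.3.** $m_3=O(N^{-1})$ and $m_4=O(N^{-2})$.

Conditions C.1 and C.3 are central-moment forms of assumptions that Zong, Zhu and Zou use for their IHT and ratio estimators. Condition C.2 is additional, and Theorem 1(i) shows that some nondegeneracy is needed. We place no bound on $y$.

**Theorem 2.** *(i) Under Poisson sampling with all $\pi_k\le1/2$,*
$$\rho(\hat t_{\rm HT})\ge\frac1{2\sigma^2}\ge\frac1{4n}.$$

*(ii) Under Conditions C.1–C.3, let $T$ be the HT or the IHT estimator. There is a constant $c>0$ such that, for all large $N$ and all $y\in\mathbb R^N$,*
$$\mathrm{MSE}(N^{-1}T_y^*)\le\mathrm{MSE}(N^{-1}T_y)-\frac cn\Big(\frac{t_y}N\Big)^2.\tag{4}$$

**Proof.** See Appendix A.3.

Part (i) is within a factor of two of the best possible constant, however small or heterogeneous the probabilities are. Part (ii), applied to the IHT estimator and combined with (1), adds a negative term of order $n^{-1}$ to the right side of (1).

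## 4 Extension to the Regression Estimator

Let $\mathcal X\subset\mathbb R^N$ be a $d$-dimensional space of known auxiliary variables. We assume throughout that $x^\circ\in\mathcal X$. This vector is determined by the design, so it can always be included. Put
$$V_{\rm opt}(y)=\min_{x\in\mathcal X}V(y-x).$$
This is the variance of the best difference estimator, whose coefficients depend on the unknown $y$. We seek estimators with
$$\mathrm{MSE}(\hat t)\le V_{\rm opt}(y)+\varepsilon\{V(y)-V_{\rm opt}(y)\}\quad\text{for all }y\in\mathbb R^N.\tag{5}$$
If $\varepsilon\le1$, such an estimator is never worse than the HT estimator. It also secures at least a fraction $1-\varepsilon$ of the optimal regression gain for each population.

### 4.1 Improved regression estimator for general designs

Choose a basis $x^{(1)},\dots,x^{(d)}$ of $\mathcal X$ whose HT estimators are uncorrelated and have variance one. Put $u_{jk}=x_k^{(j)}/\pi_k$, $v_j=\Delta u_j$ and $\eta_j=u_j^\top\zeta$. Define
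$$\tilde t=\hat t_{\rm HT}-\sum_{j=1}^d\hat\beta_j\eta_j,\qquad \hat\beta_j=\sum_{k\in s}\frac{v_{jk}y_k}{\pi_k^2}.$$
Let $\delta$ be the smallest number $\ge N^{-1}$ such that $\mathrm{MSE}(\tilde t)\le V_{\rm opt}(y)+\delta V(y)$ for all $y$. It is found from an eigenvalue problem involving only the design and $\mathcal X$.

**Condition C.4.** The dimension $d$ is fixed, and there is a constant $C$ with $N\max_kx_k^2\le C\sum_Ux_k^2$ for all $x\in\mathcal X$.

**Theorem 3.** *Under Conditions C.1–C.4, the estimator $\tilde t/(1+\delta)$ satisfies (5) with*
$$\varepsilon=O(N^{-1}+N^3m_3^2).$$
*If $m_3=o(N^{-3/2})$, then $\varepsilon\to0$. In that case, for all large $N$, the estimator is no worse than the HT estimator at every $y$.*

**Proof.** See Appendix A.4.

### 4.2 Poisson sampling with many auxiliary variables

We now consider Poisson sampling and drop Conditions C.1–C.4. Put
$$r_k=\sqrt{q_k/\pi_k},\qquad R=\mathrm{diag}(r_k),\qquad \xi_k=\zeta_k/\sqrt{\pi_kq_k},\qquad \pi_{\max}=\max_k\pi_k.$$
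Let $P$ and $P_0$ be the orthogonal projections onto $R\mathcal X$ and the line through $Rx^\circ$, and let $Q=I-P$. The relative leverage is
$$h=\max_kP_{kk}/\pi_k.$$
Since $\sum_kP_{kk}=d$, we have $h\ge d/n$.

**Definition 2.** For $\theta\in[0,1]$, let
$$F=(1-\theta)P+\theta P_0,\qquad J=(r_kr_lF_{kl}^2)_{k,l\in U},\qquad G=F+\tfrac12QJQ,$$
$$\delta_\theta=h\{(1-\theta)^2+2\pi_{\max}+2d^{-1/2}+19h\}.$$
The improved regression estimator is
$$\hat t_\theta=\frac1{\sqrt{1+\delta_\theta}}\sum_{k\in s}\frac{y_k}{\pi_k}\Big(1-r_k\sum_{l\in U,\ l\ne k}G_{kl}\xi_l\Big).$$

The matrix $F$ applies a fraction $1-\theta$ of the regression correction, and the whole correction along $x^\circ$. The term $QJQ/2$ offsets part of the cost of estimating the coefficients. The leading factor offsets the rest.

**Theorem 4.** *If $h\le1$, then $\hat t_\theta$ satisfies (5) with*
$$\varepsilon=\max\{\theta^2,\ \sigma^2\delta_\theta^2/4\}+\delta_\theta+2h\sqrt d.$$

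**Proof.** See Appendix A.5.

### 4.3 The limit of improvement

**Theorem 5.** *Under Poisson sampling, suppose that some estimator, linear or not, satisfies (5) with $\varepsilon=\theta^2$, where $\theta\in[0,1]$. Then*
$$(1-\theta)^2d\le2(1+h)\,\sigma\theta.\tag{6}$$

**Proof.** See Appendix A.6.

Let $\varepsilon^*$ be the infimum of the values $\varepsilon\ge0$ for which some estimator satisfies (5). The HT estimator gives $\varepsilon^*\le1$.

**Corollary 1.** *Consider Poisson sampling with $d\le n$.*

*(i) If $\pi_{\max}\le1/2$ and $h\le\Lambda d/n$, then $\varepsilon^*$ lies between two positive multiples of $\min(1,d^2/n)$, with constants depending only on $\Lambda$. In particular, $\varepsilon^*\to0$ if and only if $d=o(\sqrt n)$.*

*(ii) If $\pi_{\max}\to0$, $d\to\infty$ and $hn/d\to1$, then $\varepsilon^*/\theta_0^2\to1$, where $\theta_0\in(0,1)$ solves*
$$\frac{\theta_0}{(1-\theta_0)^2}=\frac d{2\sqrt n}.\tag{7}$$
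*When $d=O(\sqrt n)$, the estimator $\hat t_{\theta_0}$ attains this limit.*

**Proof.** See Appendix A.7.

## 5 Examples

**Example 1: Bernoulli sampling.** Let all $\pi_k$ equal $n/N\le1/2$. Thresholding the probabilities then changes nothing. By symmetry and convexity, $x_k=1/N$ solves (2), so
$$\hat t^{\,*}_{\rm HT}=\frac N{\max(n,|s|)}\sum_{k\in s}y_k.$$
By Theorem 2(i), the relative reduction in MSE is at least $t_y^2/(2N\sum_Uy_k^2)$. If the population has coefficient of variation at most one, the reduction is at least 25% for every $n$.

**Example 2: Two-phase sampling.** Draw a simple random sample whose sampling fraction is bounded away from zero. Then keep each selected unit independently, with a known probability bounded away from zero and one. This also describes nonresponse with known response probabilities.

In the first phase, exchangeability and the fixed sample size give $m_2=O(N^{-1})$ and $m_3,m_4=O(N^{-2})$. The second phase multiplies each mixed moment by a product of retention probabilities. Its conditional covariance matrix gives Condition C.2. Thus Theorem 2(ii) applies, and under Condition C.4 Theorem 3 gives $\varepsilon=O(n^{-1})$.

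**Example 3: Post-stratification.** Under Poisson sampling, split $U$ into $d$ groups with equal sums of $\pi_k/q_k$. Let $\mathcal X$ be spanned by the restrictions of $x^\circ$ to the groups. Then $P_{kk}=d\pi_k/(q_k\sigma^2)$, so $hn/d\to1$ as $\pi_{\max}\to0$. Equation (7) gives the following limits as $n\to\infty$.

| $\lim d/\sqrt n$ | $0$ | $1$ | $4$ | $12$ | $\infty$ |
|---|---|---|---|---|---|
| $\lim\varepsilon^*$ | $0$ | $7-4\sqrt3$ | $1/4$ | $4/9$ | $1$ |

## 6 Concluding Remarks

The exact guarantee of Zong, Zhu and Zou extends to all designs once the threshold is placed on a sample-dependent denominator. For nondegenerate designs, the guarantee is compatible with a first-order gain. Under Poisson sampling, Corollary 1 determines how much of the regression gain can be kept.

For designs of fixed size, Theorem 1 gives no gain in $t_y^2$, and none is possible. Theorem 3 needs a stronger third-moment condition than Theorem 2, and we do not know whether it is necessary. The sharp constant in Corollary 1 for unbalanced leverages remains open.

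## References

Aronow, P. M. and P. Lopatto (2026). Minimax unbiased estimation for finite populations with bounded outcomes. arXiv:2605.20572.

Bennett, G. (1962). Probability inequalities for the sum of independent random variables. *Journal of the American Statistical Association* 57, 33–45.

Delarue, A. and I. Lobel (2026). Minimax-optimal static estimators under interference. arXiv:2611.02048.

Godambe, V. P. and V. M. Joshi (1965). Admissibility and Bayes estimation in sampling finite populations, I. *Annals of Mathematical Statistics* 36, 1707–1722.

Horvitz, D. G. and D. J. Thompson (1952). A generalization of sampling without replacement from a finite universe. *Journal of the American Statistical Association* 47, 663–685.

Karwa, V. and E. M. Airoldi (2023). On the admissibility of Horvitz-Thompson estimator for estimating causal effects under network interference. arXiv:2312.01234.

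Khan, S. and J. Ugander (2023). Adaptive normalization for IPW estimation. *Journal of Causal Inference* 11. arXiv:2106.07695.

Lei, L. and P. Ding (2021). Regression adjustment in completely randomized experiments with a diverging number of covariates. *Biometrika* 108, 815–828.

Mani, P., P. Xu, Z. C. Lipton and M. Oberst (2025). No free lunch: non-asymptotic analysis of prediction-powered inference. arXiv:2505.20178.

Montanari, G. E. (1987). Post-sampling efficient QR-prediction in large-sample surveys. *International Statistical Review* 55, 191–202.

Rao, J. N. K. (1994). Estimating totals and distribution functions using auxiliary information at the estimation stage. *Journal of Official Statistics* 10, 153–165.

Zhao, J. (2026). Optimal control variates for survey sampling and causal inference. arXiv:2608.15333.

Zhao, S., X. Wang, L. Liu and X. Zhang (2024). Covariate adjustment in randomized experiments motivated by higher-order influence functions. arXiv:2411.08491.

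Zong, X., G. K. F. Tso and G. Zou. Improved model-assisted estimation via probability thresholding. *Statistica Sinica*, doi:10.5705/ss.202022.0295.

Zong, X., R. Zhu and G. Zou (2019). Improved Horvitz-Thompson estimator in survey sampling. *Survey Methodology* 45. arXiv:1804.04255.

## Appendix

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\preceq$ for the positive semidefinite order. Constants $C$ may change from line to line and do not depend on $N$ or $y$. Under Poisson sampling, the $\xi_k$ are independent with mean zero and variance one, and $I_k/\pi_k=1+r_k\xi_k$.

### A.1 Proof of Proposition 1

Write $w_k=(1-\mu_k)/\pi_k$. Then
$$V(y)-\mathrm{MSE}(T_y)=\sum_U(2\mu_k-\mu_k^2)\frac{q_k}{\pi_k}y_k^2-\Big(\sum_U\mu_ky_k\Big)^2.$$
Taking $y$ to be a coordinate vector gives $\mu_k\ge0$. Put $m=\sum_U\mu_k\pi_k/q_k$. Taking $y_k=\pi_k/q_k$ gives $m^2\le2m$, so $m\le2$. For any $y$, the displayed difference is at most
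$$2\sum_U\mu_k\pi_kq_k(y_k/\pi_k)^2\le2m\max_k(y_k/\pi_k)^2.\qquad\square$$

### A.2 Proof of Theorem 1

Regard random variables as vectors indexed by the samples of positive probability. The set $\{T_x-1+Z:\ t_x=1,\ Z\ge0\}$ is an affine image of a polyhedron, so it is closed. Since $\min_{z\ge0}(u+z)^2=u_+^2$, its squared $L^2$ distance from the origin is the infimum in (2). Hence a minimizer $x$ exists.

The objective in (2) is continuously differentiable, so
$$E[(T_x-1)_+T_z]=0\quad\text{whenever }t_z=0.\tag{8}$$
Given $y$, put $z=y-t_yx$, so that $t_z=0$. On $\{T_x\le1\}$ the two estimators agree. On $\{T_x>1\}$,
$$T_y-t_y=t_y(T_x-1)+T_z,\qquad T_y^*-t_y=T_z/T_x.$$
Therefore, on every sample,
$$(T_y-t_y)^2-(T_y^*-t_y)^2=t_y^2(T_x-1)_+^2+2t_y(T_x-1)_+T_z+\{1-\max(1,T_x)^{-2}\}T_z^2.$$
Taking expectations and using (8) gives (3).

For (i), note that the HT estimator has $ET_x=1$ when $t_x=1$. Thus $E(T_x-1)_+^2=0$ if and only if $V(x)=0$. If $V(x)=0$ and $t_x\ne0$, the bound $V(x)-\rho t_x^2$ is negative for every $\rho>0$, so no estimator meets it.

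For (ii), the sample $\{k:x_k>0\}$ has positive probability. On this sample, $T_x=\sum_U(x_k)_+/\pi_k^*>\sum_U(x_k)_+\ge1$. $\square$

### A.3 Proof of Theorem 2

**Part (i).** We use a quadratic majorant, a device familiar from Bennett (1962). Let $\xi$ take the values $r\ge1$ and $-1/r$, with mean zero and variance one. Let $\epsilon$ be a symmetric random sign. We claim that
$$E(\xi+c)_+^2\ge E(\epsilon+c)_+^2\quad\text{for all }c\in\mathbb R.\tag{9}$$
Define
$$f(u)=\begin{cases}(u+c)^2,&c\ge1/r,\\[2pt] \Big(\dfrac{r+c}{r+1/r}\Big)^2(u+1/r)^2,&-r<c<1/r,\\[6pt] 0,&c\le-r.\end{cases}$$
Then $f(u)\ge(u+c)_+^2$ for $u\le r$, with equality at $u=-1/r$ and $u=r$. In the middle case this holds because $(u+c)/(u+1/r)$ increases on $[-c,r]$. As $f$ is quadratic,
$$E(\epsilon+c)_+^2\le Ef(\epsilon)=Ef(\xi)=E(\xi+c)_+^2,$$
which proves (9).

Now let $t_x=1$, so that $T_x-1=\sum_Ur_kx_k\xi_k$. By conditional Jensen's inequality, deleting the terms with $x_k<0$ does not increase $E(T_x-1)_+^2$. Since $\pi_k\le1/2$, we have $r_k\ge1$. By (9), we may replace the remaining $\xi_k$, one at a time, by independent signs without increasing the expectation. The resulting sum is symmetric. Writing $x_+$ for the coordinatewise positive part, we obtain
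$$E(T_x-1)_+^2\ge\tfrac12V(x_+)\ge\frac{t_{x_+}^2}{2\sigma^2}\ge\frac1{2\sigma^2}.$$
Finally, $\sigma^2\le2n$.

**Part (ii).** We first show that
$$E(z^\top\zeta)^4\le C|z|^4\quad\text{for all }z\in\mathbb R^N.\tag{10}$$
We have $\zeta_k^2=\pi_kq_k+(1-2\pi_k)\zeta_k$, and $\zeta_k^3$ is also an affine function of $\zeta_k$ with bounded coefficients. Expand the fourth power and group the terms by the multiplicities of their indices. The moments of types $(4)$ and $(2,2)$ are at most one. Those of types $(3,1)$ and $(2,1,1)$ are $O(m_2+m_3)=O(N^{-1})$. Those of type $(1,1,1,1)$ are $O(N^{-2})$. Since $\sum_U|z_k|\le\sqrt N|z|$, (10) follows.

Let $t_x=1$ and $z_k=x_k/\pi_k^*$, where $\pi^*=\pi$ for the HT estimator. Then $|z|^2\ge|x|^2\ge N^{-1}$, and
$$e:=T_x-1=Z+b,\qquad Z=z^\top\zeta,\qquad b=-\sum_U(\pi_k^*-\pi_k)z_k.$$
By Hölder's inequality, Condition C.2 and (10), there is a constant $\kappa>0$ with
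$$EZ_+=\tfrac12E|Z|\ge\frac{(EZ^2)^{3/2}}{2(EZ^4)^{1/2}}\ge\kappa|z|.$$
If $b\ge-\kappa|z|/2$, then $Ee_+\ge\kappa|z|/2$. This covers the HT estimator.

Suppose instead that $b<-\kappa|z|/2$, and put $\tau=\pi_{(K)}$. At most $K-1$ units have $\pi_k<\tau$. Let $j$ maximize $z_k$ among them. Since $b<0$, we have $z_j>0$, and
$$\kappa|z|/2<-b\le(K-1)\tau z_j\le z_j.$$
Also $q_j-(K-1)\tau\ge1-K\tau\ge\tau\ge\lambda$. Hence
$$Ee_+\ge E(I_je)=\pi_j(b+q_jz_j)+\sum_{k\ne j}\Delta_{jk}z_k\ge\Big(\frac{\lambda^2\kappa}2-\frac C{\sqrt N}\Big)|z|.$$
In both cases $Ee_+^2\ge(Ee_+)^2\ge c'/N$ for large $N$, with $c'>0$ independent of $x$. Thus $\rho(T)\ge c'/N\ge c'\lambda/n$, and (4) follows from Theorem 1. $\square$

### A.4 Proof of Theorem 3

Put $z_k=y_k/\pi_k$, $\beta_j=v_j^\top z$ and $z_\perp=z-\sum_j\beta_ju_j$. The $\eta_j$ are orthonormal and $\beta_j=\mathrm{Cov}(\hat t_{\rm HT},\eta_j)$. Therefore
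$$V_{\rm opt}=E(z_\perp^\top\zeta)^2,\qquad W:=V-V_{\rm opt}=\sum_j\beta_j^2.$$
By Condition C.2, both $|z|^2$ and $|z_\perp|^2$ are at most $V/\lambda$, and $|u_j|^2\le1/\lambda$. Condition C.4 gives $\max_k|u_{jk}|\le CN^{-1/2}$. The absolute row sums of $\Delta$ are bounded, so $\max_k|v_{jk}|\le CN^{-1/2}$ as well.

Let $f_{jk}=v_{jk}z_k/\pi_k$. Then $|f_j|^2\le CV/N$ and $\hat\beta_j=\beta_j+f_j^\top\zeta$. It follows that
$$\tilde t-t_y=z_\perp^\top\zeta-\sum_j\eta_jf_j^\top\zeta.$$
By (10) and the Cauchy–Schwarz inequality, the last sum has second moment at most $CV/N$. In particular, the bias $b$ of $\tilde t$ satisfies $b^2\le CV/N$.

The cross term in the MSE is $-2\sum_jz_\perp^\top M_jf_j$, where $M_j=E(\eta_j\zeta\zeta^\top)$. The diagonal entries of $M_j$ are $(1-2\pi_k)v_{jk}=O(N^{-1/2})$. For $k\ne l$,
$$(M_j)_{kl}=\{(1-2\pi_k)u_{jk}+(1-2\pi_l)u_{jl}\}\Delta_{kl}+\sum_{i\ne k,l}u_{ji}E\zeta_i\zeta_k\zeta_l=O(N^{-3/2}+N^{1/2}m_3).$$
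Thus $\|M_j\|\le C(N^{-1/2}+N^{3/2}m_3)$, and we conclude that
$$\delta\le C(N^{-1}+Nm_3).\tag{11}$$

Because $x^\circ\in\mathcal X$, its centred HT estimator equals $\sum_j\alpha_j\eta_j$ with $\sum_j\alpha_j^2=\sigma^2$. Taking the covariance with $\hat t_{\rm HT}$ gives $t_y=\sum_j\alpha_j\beta_j$. Hence $t_y^2\le\sigma^2W\le NW/\lambda$, and so $2|t_yb|\le V+CW$. With $\gamma=(1+\delta)^{-1}$,
$$\begin{aligned}\mathrm{MSE}(\gamma\tilde t)&=\gamma^2\{\mathrm{MSE}(\tilde t)-2\delta t_yb+\delta^2t_y^2\}\\&\le\gamma^2\{(1+2\delta)V_{\rm opt}+C(\delta+N\delta^2)W\}\\&\le V_{\rm opt}+CN\delta^2W.\end{aligned}$$
The last step uses $\gamma^2(1+2\delta)\le1$ and $\delta\ge N^{-1}$. Substituting (11) completes the proof. $\square$

### A.5 Proof of Theorem 4

Put $a=Ry$, $u=Qa$, $w=Pa$, $w_0=P_0a$ and $w_1=w-w_0$. Since $(Rx^\circ)_k=1/r_k$,
$$V=|a|^2,\qquad V_{\rm opt}=|u|^2,\qquad t_y^2=\sigma^2|w_0|^2.$$
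For a symmetric matrix $A$, let $Z_A=\sum_{k\ne l}A_{kl}r_ka_k\xi_k\xi_l$. The products $\xi_k\xi_l$ with $k<l$ are orthonormal, so
$$\begin{aligned}EZ_A^2&=\sum_{k<l}A_{kl}^2(r_ka_k+r_la_l)^2\\&\le\sum_kr_k^2(A^2)_{kk}a_k^2+\sum_{k,l}A_{kl}^2r_kr_la_ka_l\le2\sum_kr_k^2(A^2)_{kk}a_k^2.\end{aligned}\tag{12}$$

Let $\bar t=\sqrt{1+\delta_\theta}\,\hat t_\theta$, and let $D$ be the diagonal part of $G$. Using $I_k/\pi_k=1+r_k\xi_k$, we find
$$\bar t-t_y=\xi^\top(I-G+D)a-Z_G.$$
The two terms have mean zero and are uncorrelated. Thus $\bar t$ is unbiased, and
$$\mathrm{Var}(\bar t)=|(I-G+D)a|^2+EZ_G^2.\tag{13}$$

*Matrix bounds.* We have $0\preceq F^2\preceq F\preceq P$ and $r_k^2P_{kk}\le h$. The matrix $J$ is positive semidefinite by the Schur product theorem. The last inequality in (12), which holds for every vector $a$, gives $\|J\|\le h$. Also $J_{kk}\le hP_{kk}$.

Let $S=QJQ/2$, and let $e_k$ be the $k$th coordinate vector. Then $0\preceq S\preceq(h/2)I$, and
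$$S_{kk}\le\tfrac12\big(|J^{1/2}e_k|+|J^{1/2}Pe_k|\big)^2\le2hP_{kk},\qquad (S^2)_{kk}\le\tfrac h2S_{kk}\le h^2P_{kk}.$$
Consequently $D\succeq0$ and $\|D\|\le h\pi_{\max}+2h^2\le3h$. Since $D$ and $S$ are both positive semidefinite, $\|D-S\|\le3h$.

*The quadratic term.* By (12), $EZ_F^2\le2h|a|^2$ and $EZ_S^2\le2h^3|a|^2$. As $Z_G=Z_F+Z_S$ and $h\le1$, we get $EZ_G^2\le EZ_F^2+6h^2|a|^2$. Next,
$$F^2\preceq(1-\theta)^2P+P_0,\qquad r_k^2(P_0)_{kk}=\sigma^{-2}\le n^{-1}\le hd^{-1/2}.$$
The first inequality in (12) now gives
$$EZ_G^2\le\{(1-\theta)^2h+hd^{-1/2}+6h^2\}|a|^2+a^\top Ja.\tag{14}$$

*The linear term.* We have $(I-G+D)a=(u+\theta w_1)+(D-S)a$. Moreover, $|u+\theta w_1|\le|a|$ and $2(u+\theta w_1)^\top Sa=u^\top Ju$. Hence
$$|(I-G+D)a|^2\le|u|^2+\theta^2|w_1|^2-u^\top Ju+(2h\pi_{\max}+13h^2)|a|^2.\tag{15}$$

*Conclusion.* The terms involving $J$ satisfy
$$a^\top Ja-u^\top Ju\le2h|u||w|+h|w|^2\le hd^{-1/2}|u|^2+2h\sqrt d\,|w|^2.$$
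Combining this with (13)–(15),
$$\mathrm{Var}(\bar t)\le(1+\delta_\theta)|u|^2+\theta^2|w_1|^2+(\delta_\theta+2h\sqrt d)|w|^2.$$
Since $0\le1-(1+\delta_\theta)^{-1/2}\le\delta_\theta/2$, the squared bias of $\hat t_\theta$ is at most $\sigma^2\delta_\theta^2|w_0|^2/4$. Therefore
$$\mathrm{MSE}(\hat t_\theta)\le|u|^2+\theta^2|w_1|^2+\tfrac14\sigma^2\delta_\theta^2|w_0|^2+(\delta_\theta+2h\sqrt d)|w|^2.$$
The theorem follows because $|w_0|^2+|w_1|^2=|w|^2=V-V_{\rm opt}$. $\square$

### A.6 Proof of Theorem 5

We first reduce to linear estimators, by a standard duality argument with Gaussian priors.

**Lemma 1.** *Let $B$ be a symmetric matrix. If some estimator has MSE at most $y^\top By$ for all $y$, then some linear estimator does too.*

*Proof.* For a system of weights $w$, set $w_k(s)=0$ when $k\notin s$. The corresponding linear estimator has MSE $y^\top M(w)y$, where
$$M(w)=E\{(w(s)-\mathbf 1)(w(s)-\mathbf 1)^\top\}.$$
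Let $\mathcal C$ be the set of all matrices $M(w)+A$ with $A\succeq0$. It is convex, because $y^\top M(w)y$ is convex in $w$ for each $y$. It is closed, because a bound on $\mathrm{tr}\,M(w)$ bounds the weights on every sample of positive probability.

Suppose $B\notin\mathcal C$. Then some symmetric $\Sigma$ satisfies $\mathrm{tr}(\Sigma B)<\inf_{M\in\mathcal C}\mathrm{tr}(\Sigma M)$. Since $A\succeq0$ is arbitrary, $\Sigma\succeq0$. Draw $y\sim N(0,\Sigma)$ independently of $s$. The conditional mean of $t_y$ given the observed data is a linear estimator. So every estimator has average MSE at least $\inf_w\mathrm{tr}\{\Sigma M(w)\}>\mathrm{tr}(\Sigma B)$, which contradicts the hypothesis. $\square$

The right side of (5) is a quadratic form in $y$. By Lemma 1, we may therefore take the estimator to be $\sum_UI_kg_ky_k/\pi_k$, where $g_k$ is a function of $(I_l)_{l\ne k}$. Put $\mu_k=1-Eg_k$ and $m=\sum_U\pi_k\mu_k$.

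*Step 1: the weights must shrink.* At $y=e_k$ the MSE equals
$$r_k^2-2\mu_kr_k^2+\{\mu_k^2+\mathrm{Var}(g_k)\}/\pi_k,$$
and it is at most $V(e_k)=r_k^2$. Hence $\mu_k\ge0$ and $\mathrm{Var}(g_k)\le2q_k\mu_k$.

*Step 2: they cannot shrink much.* At $y=x^\circ$ the MSE is at most $\theta^2\sigma^2$, and the bias is $-\sum_U\mu_k\pi_k/q_k$. Hence $m\le\theta\sigma$.

*Step 3: they must vary with the sample.* With $a=Ry$, the estimation error is $\sum_Ua_k\omega_k$, where $\omega_k=(I_kg_k/\pi_k-1)/r_k$. Let $L_{lk}=E(\xi_l\omega_k)$. By independence,
$$L_{kk}=1-\mu_k,\qquad L_{lk}=E(g_k\xi_l)/r_k\quad(l\ne k).$$
Bessel's inequality and Step 1 give
$$\sum_{l\ne k}L_{lk}^2\le\mathrm{Var}(g_k)/r_k^2\le2\pi_k\mu_k\quad\text{for each }k.$$
Bessel's inequality also shows that $|La|^2$ is at most the MSE. For $a$ in the range of $P$, (5) therefore gives $|La|\le\theta|a|$. Thus $\mathrm{tr}(PL)\le\theta d$.

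On the other hand, $P_{kk}\le h\pi_k$ and $\sum_{k,l}P_{kl}^2=d$, so
$$\mathrm{tr}(PL)=\sum_kP_{kk}(1-\mu_k)+\sum_{k\ne l}P_{kl}L_{lk}\ge d-hm-\sqrt{2dm}.$$
With $c=1-\theta$, we obtain $cd\le hm+\sqrt{2dm}$. Multiply by $2c$ and use $2c\sqrt{2dm}\le c^2d+2m$. This gives $c^2d\le2(1+h)m$, and Step 2 yields (6). $\square$

### A.7 Proof of Corollary 1

By continuity, (6) holds at $\theta=\sqrt{\varepsilon^*}$.

**Part (i).** Here $\sigma^2\le2n$ and $h\le\Lambda$. By (6), either $\sqrt{\varepsilon^*}\ge1/2$ or $\sqrt{\varepsilon^*}\ge d/\{8(1+\Lambda)\sqrt{2n}\}$. This is the lower bound.

If $h\le1$, apply Theorem 4 with $\theta=0$. Then $\delta_0\le23h$, so
$$\varepsilon^*\le C(nh^2+h\sqrt d)\le C_\Lambda d^2/n.$$
If $h>1$, then $d^2/n\ge1/\Lambda$. Together with $\varepsilon^*\le1$, these two cases give the upper bound.

**Part (ii).** Here $\sigma^2/n\to1$ and $h$ is bounded. By passing to subsequences, we may assume that $d/\sqrt n$ either tends to infinity or is bounded. In the first case $\theta_0\to1$, and (6) gives $\varepsilon^*\to1$.

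In the second case $h\to0$, $\theta_0$ is bounded away from one, and $\theta_0$ has the order of $d/\sqrt n$. Let $\varphi(\theta)=\theta/(1-\theta)^2$. By (6) and (7),
$$\varphi(\sqrt{\varepsilon^*})\ge\{1-o(1)\}\varphi(\theta_0).$$
The function $\varphi$ is increasing and satisfies $\varphi(\alpha\theta)\le\alpha\varphi(\theta)$ for $0\le\alpha\le1$. Hence $\sqrt{\varepsilon^*}\ge\{1-o(1)\}\theta_0$.

For the reverse inequality, apply Theorem 4 with $\theta=\theta_0$. We have $\delta_{\theta_0}=(d/n)(1-\theta_0)^2\{1+o(1)\}$, so (7) gives $\sigma\delta_{\theta_0}/2=\theta_0\{1+o(1)\}$. Also
$$\delta_{\theta_0}+2h\sqrt d=O(d^{3/2}/n)=o(\theta_0^2).$$
Thus $\hat t_{\theta_0}$ satisfies (5) with $\varepsilon=\theta_0^2\{1+o(1)\}$. $\square$
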